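\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\Sel}{\mathsf{Sel}}
\newcommand{\Rand}{\mathsf{Rand}}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Log}{Log}

\title{Optimal Rates of Model-specific Data Subsampling\\ for All Convex Model Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much better can a selected subsample be than a random one, and how many models can one subsample serve? We answer both questions in the worst case, up to logarithmic factors, for every convex class of predictors trained with convex Lipschitz losses. Let $s_j$ be the largest scale at which the class fat-shatters $j$ points. If one unweighted subsample of size $n$ must serve $K\le n$ models, the optimal excess risk is
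\[
\max_{j\le n}\ s_j\,\min\Big\{\frac{j\sqrt K}{n},\ \sqrt{\frac jn}\Big\},
\]
whereas random sampling gives $\max_{j\le n}s_j\sqrt{j/n}$. For one model and $s_j\asymp j^{-\alpha}$ with $0<\alpha<1$, the optimal rate is $\Theta(n^{-\alpha})$, with no logarithmic loss. The rates are attained by a randomized algorithm that balances the first order influences of the examples. It uses no Hessian and no smoothness.
\end{abstract}

\section{Introduction}

Procedures for model selection such as Hyperband \cite{li} train many candidate models on small subsamples of the data. The subsamples are usually random. Raj, Musco, Mackey and Fusi \cite{raj} proposed to choose them with influence functions, so that the model trained on the subsample has small risk. They studied smooth parametric models with an invertible Hessian, and bounded the advantage over random sampling by a sum of data-dependent one-step gains. They closed by asking for subsamples that work for several models at once.

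For random sampling there is a general theory: the excess risk is governed by the fat-shattering dimension of the class \cite{abch,mv}. We give the corresponding theory for selected samples. It covers nonsmooth losses, such as the hinge and quantile losses, and infinite-dimensional classes, such as smoothness balls and the convex hulls used in boosting.

\paragraph{Our Contributions}
Let $s_j$ be the largest scale at which the class fat-shatters $j$ points, and put
\begin{equation}\label{eq:psi}
\Psi_{n,K}=\max_{1\le j\le n}\ s_j\,\min\Big\{\frac{j\sqrt K}{n},\ \sqrt{\frac jn}\Big\}.
\end{equation}
\begin{itemize}
\item \emph{A characterization for every convex class.} The best subsample of size $n$ has worst-case excess risk $\Psi_{n,1}=\max_{j\le n}s_j\,j/n$, up to a power of $\log n$ (Theorem~\ref{thm:main}). Selection thus replaces the factor $\sqrt{j/n}$ of random sampling by its square. The lower bound holds for each class separately.
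\item \emph{The price of sharing a subsample.} For $K\le n$ models the answer is $\Psi_{n,K}$. The cost of sharing is at most about $\sqrt K$, and the advantage over random sampling is gone at $K=n$. This gives a worst-case answer to the question of \cite{raj}.
\item \emph{Sharp rates and a threshold.} If $s_j\asymp j^{-\alpha}$ with $0<\alpha<1$, the rate for one model is exactly $n^{-\alpha}$. Selection improves the exponent of random sampling if and only if $\alpha>1/2$ (Corollary~\ref{cor:power}).
\end{itemize}

The proof splits the excess loss into a first order term and a nonnegative remainder. The first order term needs real cancellation, which we obtain from discrepancy theory. The remainder need only be preserved within a constant factor. We show that the randomness left in the discrepancy algorithm achieves this, although the algorithm never looks at the remainder.

\subsection{Related Work}

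Hanneke, Moran, Shlimovich and Yehudayoff \cite{hmsy} study how well a fixed empirical risk minimizer can do on the best $n$ examples. They treat mean estimation, classification, and weighted selection for finite-dimensional convex problems. Further exact results for weighted least squares appear in \cite{zhang,liuwang}. Inane et al.\ \cite{inane} study the statistical difficulty of identifying a good subset. Influence functions are used to set sampling probabilities in \cite{ting}, and kernel thinning \cite{dm} is applied to kernel regression in \cite{gong}. We know of no earlier characterization of the optimal rate for general convex classes.

Coresets built from discrepancy \cite{kl} approximate the loss of every predictor additively. That requirement is too strong to give our rates. For the absolute loss of linear predictors in $\R^d$, it forces an error of at least $c_d\,n^{-(d+2)/(2d-2)}$, even with weights \cite{blm}. The exponent tends to $1/2$ as $d$ grows, while our bound has exponent $1$ for every $d$.

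Several ingredients of our proof come from earlier work. Mendelson \cite{mendelson} related discrepancy to chaining and to shattering by the convex hull, and Dadush et al.\ \cite{dntt} related it to volume. These results concern what are, in our terms, linear losses. Carmon, Livni and Yehudayoff \cite{cly} split the excess loss into a linear term and a Bregman remainder in order to analyze random samples. Lemma~\ref{lem:remainder} is an offset bound in the spirit of \cite{lrs}. Lemma~\ref{lem:cells} is a version of the covering bound of \cite{abch}, proved by the halving argument of \cite{ahhm}. Lemma~\ref{lem:smallball} rests on the link between entropy and Gaussian small balls \cite{ll}. The projection step of the algorithm is due to Rothvoss \cite{rothvoss}.

\section{Background and Notation}

\subsection{The Subset Selection Problem}

A \emph{model} consists of a class $\cF$ of real functions and a list of examples $(x_i,\phi_i)$, $i\in[N]$. Here $x_i$ is an input, and $\phi_i:\R\to\R$ is the loss of a prediction, with the label built in. For $S\subseteq[N]$ let
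\[
R(f)=\frac1N\sum_{i=1}^N\phi_i(f(x_i)),\qquad R_S(f)=\sum_{i\in S}\phi_i(f(x_i)).
\]
The \emph{regret} of $S$ is the excess risk of a predictor trained on $S$, with ties broken in the worst way:
\[
\Reg(S)=\sup\Big\{R(f)-\min_{\cF}R\ :\ f\text{ minimizes }R_S\text{ over }\cF\Big\}.
\]

Now let $K$ models share the index set $[N]$. Model $k$ has its own inputs $x_i^k$ and losses $\phi_i^k$, which may reflect its features, hyperparameters or task. We write $\cF_k$, $R^k$ and $\Reg_k$ for its class, risk and regret. The two quantities of interest are
\[
\Sel_{n,K}(\cF)=\sup\ \min_{|S|\le n}\ \max_{k\le K}\ \Reg_k(S),
\qquad
\Rand_n(\cF)=\sup\ \E\,\Reg(S).
\]
The suprema range over all $N$ and all models with class $\cF$ that satisfy the assumptions of Section~\ref{sec:assume}. In $\Rand_n$, the multiset $S$ consists of $n$ independent uniform indices.

\subsection{Shattering Numbers}

\begin{definition}
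A class $\cF$ \emph{$\gamma$-shatters} $x_1,\dots,x_j$ if there are levels $r_1,\dots,r_j$ such that, for each $\epsilon\in\{\pm1\}^j$, some $f\in\cF$ has $\epsilon_i(f(x_i)-r_i)\ge\gamma$ for all $i$. The \emph{shattering number} $s_j=s_j(\cF)$ is the supremum of the $\gamma>0$ for which some $j$ points are $\gamma$-shattered. It is $0$ if there is no such $\gamma$.
\end{definition}

The sequence $(s_j)$ is nonincreasing. It is the inverse function of the fat-shattering dimension.

\subsection{Notation}

The letters $c,C$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$. We write $\Log x=\log(ex)$ and $\lambda=\Log K$. A \emph{dyadic} number is one of $1,2,4,\dots$. The coordinatewise product of two vectors is $u\circ v$.

A \emph{majorant} is a function $\sigma:[1,\infty)\to(0,\infty)$ such that $\sigma(x)$ is nonincreasing, $x\sigma(x)$ is nondecreasing, and $s_j(\cF_k)\le\sigma(j)$ for all $j$ and $k$. Given a majorant and a real $m\ge1$, let $H_j=j\Log^2(m/j)$ and
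\[
D(m)=\sum_{\text{dyadic }j\le m}\sigma(j)H_j,\qquad
E(m)=\max_{1\le j\le m}\sigma(j)\min\big\{j\sqrt K,\sqrt{jm}\big\}.
\]
Both are nondecreasing in $m$ and at least $\sigma(1)$. We set them to $0$ for $m<1$.

\section{First Order Approximation without a Hessian}

\subsection{Assumptions}\label{sec:assume}

\begin{assumption}[Convex class]\label{as:class}
The class is nonempty and convex, $s_1<\infty$, and its restriction to each finite set of inputs is closed.
\end{assumption}

\begin{assumption}[Convex Lipschitz losses]\label{as:loss}
Each loss $\phi_i$ is convex and $1$-Lipschitz.
\end{assumption}

These assumptions hold throughout. They ensure that all minimizers below exist. The proofs for this section are in Appendix~\ref{ap:first}.

\subsection{Model Approximation}

\begin{lemma}\label{lem:split}
Let $f^*$ minimize $R$ over $\cF$. There are slopes $g_i\in[-1,1]$ such that
\[
\phi_i(f(x_i))-\phi_i(f^*(x_i))=g_i\,(f-f^*)(x_i)+b_i(f),
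\]
where $b_i(f)\ge0$ is a $2$-Lipschitz function of $f(x_i)$, $b_i(f^*)=0$, and $\sum_i g_i(f-f^*)(x_i)\ge0$ for all $f\in\cF$.
\end{lemma}

The functional $h\mapsto g_ih(x_i)$ is the gradient of the $i$th loss. In a smooth parametric model, multiplying it by the negative inverse Hessian gives the influence function of example $i$. We use the functional itself and measure it against the class. For this we approximate the class at each scale.

\begin{lemma}\label{lem:cells}
For any $m$ inputs there are nested partitions $\cA_j$ of $\cF$, indexed by dyadic $j\le m$, with $\cA_1=\{\cF\}$ and $\log|\cA_j|\lesssim H_j$. Two functions in the same cell of $\cA_j$ differ by at most $6\sigma(j)$ at each of the $m$ inputs.
\end{lemma}

\subsection{Approximating the Remainder}

The remainders $b_i$ are not small. However, any subgaussian reweighting changes their sum by only a small fraction, up to an additive term.

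\begin{lemma}\label{lem:remainder}
Let $I\subseteq[N]$ have $m$ elements. Let $\xi\in[-1,1]^I$ be random, with
\begin{equation}\label{eq:subg}
\Pr\big(|\langle\xi,v\rangle|>\sqrt{2u}\,\|v\|_2\big)\le4e^{-u}\qquad\text{for all }v\in\R^I,\ u>0.
\end{equation}
For $0<\eta\le1$ and $u\ge1$, with probability at least $1-e^{-u}$,
\[
\Big|\sum_{i\in I}\xi_ib_i(f)\Big|\le\eta\sum_{i\in I}b_i(f)+\frac{Cu}{\eta}D(m)\qquad\text{for all }f\in\cF.
\]
\end{lemma}

\section{Subset Selection by Balancing Influences}

The algorithm halves the data repeatedly. Each halving is built from fractional signings that nearly cancel the first order terms of all $K$ models. It relies on the following result. Here and below, $G$ is a standard Gaussian vector.

\begin{theorem}[Rothvoss \cite{rothvoss}]\label{thm:roth}
There are absolute constants $\epsilon_0,\delta_0\in(0,1)$ and $m_0$ with the following property. Let $m\ge m_0$, and let $Q\subseteq\R^m$ be closed, symmetric and convex with $\Pr(G\in Q)\ge e^{-\delta_0m}$. Then, with probability at least $1/2$, the Euclidean projection of $G$ onto $Q\cap[-1,1]^m$ has at least $\epsilon_0m$ coordinates in $\{\pm1\}$.
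\end{theorem}

We enlarge $m_0$ so that $e^{-\delta_0m_0}\le1/2$. The next lemma, proved in Appendix~\ref{ap:upper}, supplies the set $Q$.

\begin{lemma}\label{lem:smallball}
There is an absolute constant $C_0$ such that, for $I\subseteq[N]$ with $|I|=m\ge m_0$ and any $d\in[0,1]^I$, the set
\[
Q(I,d)=\Big\{z\in\R^I:\ \sum_{i\in I}z_id_i\,g_i^k\,(f-f')(x_i^k)\le C_0\lambda^3E(m)\ \text{ for all }k\text{ and }f,f'\in\cF_k\Big\}
\]
satisfies $\Pr(G\in Q(I,d))\ge e^{-\delta_0m}$.
\end{lemma}

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1: Influence balancing}\\[2pt]
\textbf{Given:} the slopes $g_i^k$ of Lemma~\ref{lem:split}, a majorant $\sigma$, and a budget $n<N$.\\
Set $S=[N]$ and $T=\lceil\log_2(N/n)\rceil$. \textbf{For} $l=T,\dots,1$:
\begin{enumerate}
\item Set $y=0\in\R^S$.
\item \textbf{While} $I=\{i\in S:|y_i|<1\}$ has at least $m_0$ elements:
\begin{enumerate}
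\item Put $d_i=1-|y_i|$ for $i\in I$.
\item Let $z$ be the projection of a fresh Gaussian vector onto $Q(I,d)\cap[-1,1]^I$. Redraw until at least $\epsilon_0|I|$ coordinates of $z$ are $\pm1$.
\item Add to $y$ whichever of $\pm\,d\circ z$ moves more coordinates to $\pm1$.
\end{enumerate}
\item Round $y$ to a nearest sign vector, and replace $S$ by the smaller sign class.
\end{enumerate}
\textbf{Return} $S$.
\end{minipage}}
\end{center}

Each coordinate with $|z_i|=1$ is moved to $\pm1$ by at least one of the two signs in step (c). So each round shrinks $|I|$ by at least the factor $\rho=1-\epsilon_0/2$, and the algorithm makes $O(\log^2N)$ projections in expectation. Each projection is a convex program. Its constraints can be separated by maximizing linear functionals over the classes $\cF_k$.

\section{Analysis of Optimal Subset Selection}

The upper bounds of this section are proved in Appendix~\ref{ap:upper}, and the lower bounds in Appendix~\ref{ap:lower}. In the first result the $K$ models may have different classes.

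\begin{theorem}\label{thm:alg}
Algorithm 1 returns at most $n$ points. With probability at least $3/4$, for all $k$ and all $f\in\cF_k$,
\begin{equation}\label{eq:guarantee}
\frac{2^T}{N}\big(R^k_S(f)-R^k_S(f_k^*)\big)\ \ge\ \frac12\big(R^k(f)-R^k(f_k^*)\big)-\Delta,
\end{equation}
where
\begin{equation}\label{eq:delta}
\Delta=C\sum_{l=1}^T\sum_{r\ge1}\frac{\lambda^3E(\rho^{r-1}2^ln)+\lambda\,(lr)^3D(\rho^{r-1}2^ln)}{2^ln}.
\end{equation}
In particular, $\Reg_k(S)\le2\Delta$ for every $k$.
\end{theorem}

\begin{lemma}\label{lem:lower}
For every class $\cF$ and all $n,K\ge1$, we have $\Sel_{n,K}(\cF)\ge c\,\Psi_{n,K}$ and $\Rand_n(\cF)\ge c\,\Psi_{n,n}$. The first bound holds even if the selector may repeat examples.
\end{lemma}

Together these give the main result.

\begin{theorem}\label{thm:main}
For every class $\cF$ satisfying Assumption~\ref{as:class} and all $1\le K\le n$,
\begin{align*}
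c\,\Psi_{n,K}&\le\Sel_{n,K}(\cF)\le C\,\Psi_{n,K}\Log^8n,\\
c\,\Psi_{n,n}&\le\Rand_n(\cF)\le C\,\Psi_{n,n}\Log^2n.
\end{align*}
Here $\Psi_{n,K}$ is given by \eqref{eq:psi}, and $\Psi_{n,n}=\max_{j\le n}s_j\sqrt{j/n}$.
\end{theorem}

\begin{corollary}\label{cor:power}
Suppose that $s_j\asymp j^{-\alpha}$. If $0<\alpha<1$ and $K\le n$, then
\[
c'\,n^{-\alpha}K^{(\alpha-1/2)_+}\le\Sel_{n,K}(\cF)\le C'\,n^{-\alpha}K^{(\alpha-1/2)_+}\Log^3K,
\]
where $c',C'$ depend only on $\alpha$ and the constants in the hypothesis. In particular $\Sel_{n,1}(\cF)\asymp n^{-\alpha}$. If $\alpha\ge1$, then $\Sel_{n,K}(\cF)$ is $\sqrt K/n$ up to a power of $\Log n$. For every $\alpha>0$, $\Rand_n(\cF)$ is $n^{-\min\{\alpha,1/2\}}$ up to a power of $\Log n$.
\end{corollary}

\begin{remark}[Approximate pilots]
The exact minimizer is not needed. Take subgradients $g_i$ at any $f^\circ\in\cF$ such that $\frac1N\sum_ig_i(f-f^\circ)(x_i)\ge-\tau$ on $\cF$. Then $f^\circ$ has excess risk at most $\tau$, and the proof of Theorem~\ref{thm:alg} gives $\Reg(S)\le2\Delta+2\tau$.
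\end{remark}

\begin{remark}[Nonconvex models]
For an arbitrary family of bounded loss functions, let $\cF$ be its pointwise closed convex hull and let $\phi_i(t)=t$. A minimizer over the family is also a minimizer over $\cF$. So the upper bounds apply to nonconvex models, with the shattering numbers of this hull.
\end{remark}

\section{Examples}

The table lists rates for one model. The symbol $\tilde\Theta$ hides a power of $\log n$.

\begin{center}
\begin{tabular}{llll}
\toprule
Class & $s_j$ & Random & Selected\\
\midrule
$\beta$-H\"older ball on $[0,1]^p$, $\beta\le p/2$ & $\Theta(j^{-\beta/p})$ & $\tilde\Theta(n^{-\beta/p})$ & $\Theta(n^{-\beta/p})$\\
The same, $p/2<\beta<p$ & $\Theta(j^{-\beta/p})$ & $\tilde\Theta(n^{-1/2})$ & $\Theta(n^{-\beta/p})$\\
Nondecreasing maps $\R\to[0,1]$ & $\Theta(j^{-1})$ & $\tilde\Theta(n^{-1/2})$ & $\tilde\Theta(n^{-1})$\\
Votes over halfspaces in $\R^p$, $p\ge2$ & $O(j^{-\frac12-\frac1{2p}})$ & $\tilde\Theta(n^{-1/2})$ & $O(n^{-\frac12-\frac1{2p}})$\\
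\bottomrule
\end{tabular}
\end{center}

The first three values of $s_j$ are standard. In the last row, $\cF$ is the closed symmetric convex hull of the indicators of halfspaces. If it $\gamma$-shatters $j$ points, then every signing of these points has discrepancy at least $\gamma j$ on some halfspace. The stated value follows from Matou\v sek's bound $O_p(j^{1/2-1/(2p)})$ on that discrepancy \cite{matousek}.

\section{Conclusion and Future Work}

For convex models, the shattering numbers determine how much can be gained by choosing the training data, and how this gain falls as more models share the subsample. Two limitations remain. Our bounds for general classes are tight only up to logarithms, which we have not tried to optimize. The algorithm also needs a nearly stationary pilot for each model, so the theorem identifies the best possible subsample but does not by itself show a saving in total training time. It would be useful to know which rates can be reached when the pilot is learned during selection, as in \cite{raj}.

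\appendix
\section*{Appendix}

\paragraph{Notation and standard facts.}
Let $B_2$ be the Euclidean unit ball. For a compact symmetric convex set $V$, let $h_V(z)=\max_{v\in V}\langle z,v\rangle$ and $V^\circ=\{z:h_V(z)\le1\}$. We use the following facts.
\begin{itemize}
\item \emph{Gaussian concentration} \cite{lt}: if $F$ is $L$-Lipschitz, then $\Pr(F(G)>\E F(G)+L\sqrt{2u})\le e^{-u}$.
\item \emph{Dual Sudakov inequality} \cite{lt}: $B_2$ can be covered by at most $\exp(C(\E h_V(G)/\epsilon)^2)$ translates of $\epsilon V^\circ$.
\item \emph{Anderson's inequality}: translating a symmetric convex set does not increase its Gaussian measure.
\item \emph{Gaussian correlation inequality} \cite{royen}: the Gaussian measure of a finite intersection of symmetric convex sets is at least the product of their measures.
\end{itemize}
For a fixed $m$, let $\bar\jmath$ be the largest dyadic number not exceeding $m$. For dyadic $j\le m$ put
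\[
\Theta_m(j)=\sqrt m\sum_{\text{dyadic }i\in[j,m]}\sigma(i)\sqrt{H_i}.
\]
Since $\sigma(j/2)\le2\sigma(j)$ and $\Log(2^am/j)\le(1+a\log2)\Log(m/j)$, we have
\begin{equation}\label{eq:basic}
\sum_{\text{dyadic }i\le j}H_i\lesssim H_j,\qquad
\Theta_m(j/2)\le4\Theta_m(j)\ \ (j\ge2),\qquad
m\,\sigma(\bar\jmath)\le2\Theta_m(j).
\end{equation}

\section{First Order Approximation}\label{ap:first}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
The vector $(f^*(x_i))_i$ minimizes the finite convex function $t\mapsto\sum_i\phi_i(t_i)$ over a compact convex subset of $\R^N$. By the optimality condition there are subgradients $g_i\in\partial\phi_i(f^*(x_i))$ with $\sum_ig_i(f-f^*)(x_i)\ge0$ for all $f\in\cF$. Define $b_i$ by the displayed identity. Convexity gives $b_i\ge0$. The Lipschitz assumption gives $|g_i|\le1$, and hence that $b_i$ is $2$-Lipschitz.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cells}]
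Identify functions with their vectors of values in $\R^m$. We first prove the following claim.

\emph{Let $j\le m$. Suppose that $V\subseteq z+[-r,r]^m$ does not $(r/3)$-shatter any $j$ coordinates. Then $V$ splits into at most $e^{2H_j}$ parts, each contained in a cube of radius $2r/3$.}

Give $v\in V$ the label $+$ at coordinate $i$ if $v_i\ge z_i+r/3$, the label $-$ if $v_i\le z_i-r/3$, and no label otherwise. For $U\subseteq V$, let $N_i(U)$ count the subsets of $\{i,\dots,m\}$ on which $U$ realizes every pattern of labels. The empty set counts exactly when $U\ne\emptyset$. Let $U^\pm$ consist of the members of $U$ with label $\pm$ at $i$. Then
\[
N_i(U)\ge N_{i+1}(U^+)+N_{i+1}(U^-),
\]
because a set counted by both terms on the right is counted on the left both with and without $i$. Also $N_{i+1}(U)\le N_i(U)$ and $N_1(V)\le(em/j)^j$.

Given $v\in V$, start with $U=V$ and scan $i=1,\dots,m$. Guess the sign $\epsilon_i$ for which $N_{i+1}(U^{\epsilon_i})$ is larger, choosing $+$ in a tie. If $v$ has label $-\epsilon_i$, record $i$ and replace $U$ by $U^{-\epsilon_i}$. Each record at least halves the count, and $v$ always remains in $U$. So there are at most $M=j\log_2(em/j)$ records.

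The number of possible sets of records is at most $(em/M)^M$ if $M\le m$, and at most $2^M$ otherwise. Since $M\ge j$, both are at most $e^{2H_j}$. The set of records determines all the guesses, and $\epsilon_i(v_i-z_i)>-r/3$ at every unrecorded $i$. At a recorded $i$ the same holds with $-\epsilon_i$ in place of $\epsilon_i$. Thus the set of records confines each $v_i$ to an interval of length $4r/3$. This proves the claim.

The whole class lies in a cube of radius $s_1\le3\sigma(1)$. Suppose that each cell of $\cA_{j/2}$ lies in a cube of radius $3\sigma(j/2)\le6\sigma(j)$. Apply the claim with $r=6\sigma(j)$ and then with $r=4\sigma(j)$. In both cases $r/3>s_j$. This gives a refinement $\cA_j$ whose cells lie in cubes of radius $8\sigma(j)/3\le3\sigma(j)$, with $\log|\cA_j|\le\log|\cA_{j/2}|+4H_j$. The bound on $\log|\cA_j|$ follows from \eqref{eq:basic}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:remainder}]
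Take the partitions of Lemma~\ref{lem:cells} for the inputs indexed by $I$. Fix $f$ and write $b=(b_i(f))_{i\in I}$. Let $b^j$ be the coordinatewise infimum of these vectors over the cell of $\cA_j$ containing $f$. Then
\[
0=b^1\le b^2\le\dots\le b^{\bar\jmath}\le b,\qquad\|b-b^j\|_\infty\le12\sigma(j).
\]
For $j\ge2$, the increment $v^j=b^j-b^{j/2}$ takes at most $|\cA_j|$ values as $f$ varies, and $\|v^j\|_\infty\le24\sigma(j)$. The increments are nonnegative, so $\sum_j\|v^j\|_1\le\|b\|_1$.

Put $u_j=u+\log|\cA_j|+j+2\lesssim uH_j$. Apply \eqref{eq:subg} to every possible increment. Outside an event of probability at most $\sum_j4e^{-u-j-2}\le e^{-u}$, all increments satisfy
\[
|\langle\xi,v^j\rangle|\le\sqrt{2u_j\|v^j\|_\infty\|v^j\|_1}\le\eta\|v^j\|_1+\frac{12\,u_j\sigma(j)}{\eta}.
\]
Sum over $j$, and add $|\langle\xi,b-b^{\bar\jmath}\rangle|\le12m\sigma(\bar\jmath)\le24D(m)$.
\end{proof}

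\section{Analysis of Influence Balancing}\label{ap:upper}

\begin{proof}[Proof of Lemma~\ref{lem:smallball}]
Fix one model and let $a_i=d_ig_i\in[-1,1]$. The set
\[
W=\big\{(a_i(f-f')(x_i))_{i\in I}:\ f,f'\in\cF\big\}
\]
is compact, symmetric and convex. Write $\Theta=\Theta_m$, $W_t=W\cap tB_2$ and $w(t)=\E h_{W_t}(G)$.

\emph{Step 1: local widths.} Choose a representative in each cell of Lemma~\ref{lem:cells}. For $v\in W$, let $v^j$ be obtained by replacing $f$ and $f'$ by their representatives in $\cA_j$. Then $v^1=0$ and $\|v-v^j\|_\infty\le12\sigma(j)$. Each of $v^j$ and $v^j-v^{j/2}$ takes at most $|\cA_j|^2$ values. For $v\in W_t$, write
\[
v=v^j+\sum_{\text{dyadic }i\in(j,m]}(v^i-v^{i/2})+(v-v^{\bar\jmath}),\qquad\|v^j\|_2\le t+12\sqrt m\,\sigma(j).
\]
The expected maximum of $M$ centered Gaussians with standard deviations at most $s$ is at most $s\sqrt{2\log M}$. The last term contributes at most $12\sigma(\bar\jmath)\E\|G\|_1$. With \eqref{eq:basic}, this gives
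\begin{equation}\label{eq:width}
w(t)\lesssim t\sqrt{H_j}+\Theta(j)\quad\text{for all dyadic }j\le m,\qquad\E h_W(G)\lesssim\Theta(1).
\end{equation}

\emph{Step 2: a small ball bound.} We claim that there is an absolute constant $C_1$ with
\begin{equation}\label{eq:sb}
\Pr\big(h_W(G)\le C_1\Theta(j)\big)\ge e^{-C_1H_j}\qquad\text{for all dyadic }j\le m.
\end{equation}
Let $t=\Theta(j)/\sqrt{H_j}$. For $i\ge0$ let $t_i=2^it$ and $j_i=\max\{1,2^{-\lfloor i/4\rfloor}j\}$. By \eqref{eq:basic}, $\Theta(j_i)\le2^{i/2}\Theta(j)$. Use the first bound in \eqref{eq:width} when $j_i>1$, and the second when $j_i=1$. Then
\[
\sum_{i\ge0}\frac{w(t_i)^2}{t_i^2}\lesssim\sum_{i:\,j_i>1}H_{j_i}+\sum_{i\ge0}2^{-i}H_j\lesssim H_j.
\]
For every $s>0$ we have $W_s^\circ\subseteq W^\circ+s^{-1}B_2$. The dual Sudakov inequality for $W_{t_i}$, with $\epsilon=t_i/4$, therefore gives finite sets $\mathcal N_i$ such that
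\[
B_2\subseteq\mathcal N_i+\tfrac{t_i}4W^\circ+\tfrac14B_2,\qquad\log|\mathcal N_i|\lesssim w(t_i)^2/t_i^2.
\]
Substitute these inclusions into one another for $i=0,1,\dots$. The coefficients of $W^\circ$ sum to at most $\sum_i4^{-i}t_i/4=t/2$. Since $W$ is bounded, after finitely many steps the remaining multiple of $B_2$ lies in $(t/2)W^\circ$. Hence $B_2$ is covered by $e^{CH_j}$ translates of $tW^\circ$.

By Markov's inequality, with probability at least $1/2$,
\[
G\in2w(t)W_t^\circ\subseteq2w(t)W^\circ+\frac{2w(t)}tB_2.
\]
The last set is covered by $e^{CH_j}$ translates of $4w(t)W^\circ$. Anderson's inequality gives $\Pr(h_W(G)\le4w(t))\ge\frac12e^{-CH_j}$. Since $w(t)\lesssim\Theta(j)$ by \eqref{eq:width}, this proves \eqref{eq:sb}. (If $W=\{0\}$, then \eqref{eq:sb} is trivial.)

\emph{Step 3: all $K$ models.} Let $W_1,\dots,W_K$ now denote the sets $W$ of the $K$ models, and let $C_2$ be a large absolute constant.

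Suppose first that $m\ge C_2K\lambda^2$. Let $j$ be the largest dyadic number not exceeding $m/(C_2K\lambda^2)$. Then $\Log(m/j)\le4\lambda\Log(2C_2)$, so
\[
C_1KH_j\le\frac{16\,C_1\Log^2(2C_2)}{C_2}\,m\le\delta_0m
\]
if $C_2$ is large enough. By \eqref{eq:sb} and the Gaussian correlation inequality, $\max_kh_{W_k}(G)\le C_1\Theta(j)$ with probability at least $e^{-\delta_0m}$.

If $m<C_2K\lambda^2$, take $j=1$. Each $h_{W_k}$ is $2\sigma(1)\sqrt m$-Lipschitz. By \eqref{eq:width}, concentration and a union bound,
\[
\max_kh_{W_k}(G)\lesssim\Theta(1)+\sigma(1)\sqrt{m\lambda}
\]
with probability at least $1/2\ge e^{-\delta_0m}$.

In both cases $m/j\le2C_2K\lambda^2$. So the sum defining $\Theta(j)$ has $O(\lambda)$ terms. Each index $i$ in it satisfies $\Log(m/i)\lesssim\lambda$ and
\[
\sigma(i)\sqrt{im}\le\max\Big\{1,\sqrt{\frac m{iK}}\Big\}\,E(m)\lesssim\lambda E(m).
\]
Both bounds on $\max_kh_{W_k}(G)$ are therefore $O(\lambda^3E(m))$.
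\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Let $S_l$ be the set at the start of stage $l$, so that $S_T=[N]$ and $S_0$ is the output. Put $\omega_l=2^{T-l}/N$. Then $|S_l|\le2^ln$ and $\omega_l\le2/(2^ln)$. If $y$ is the final signing of stage $l$, then for any numbers $a_i$,
\begin{equation}\label{eq:halve}
\omega_{l-1}\sum_{i\in S_{l-1}}a_i=\omega_l\sum_{i\in S_l}a_i\pm\omega_l\sum_{i\in S_l}y_ia_i.
\end{equation}

Consider round $r$ of stage $l$, and condition on the past. The set $I$ has at most $m_{l,r}=\rho^{r-1}2^ln$ elements. Let $\xi=\pm\,d\circ z$ be the update. By the definition of $Q(I,d)$,
\begin{equation}\label{eq:roundlin}
\Big|\sum_{i\in I}\xi_i\,g_i^k(f-f_k^*)(x_i^k)\Big|\le C_0\lambda^3E(m_{l,r})\qquad\text{for all }k\text{ and }f\in\cF_k.
\end{equation}

The projection $\Pi$ onto a closed symmetric convex set is odd and $1$-Lipschitz. So $\langle d\circ\Pi(G),v\rangle$ has mean zero and is $\|v\|_2$-Lipschitz in $G$. Its absolute value exceeds $\sqrt{2u}\|v\|_2$ with probability at most $2e^{-u}$. By Lemma~\ref{lem:smallball} and Theorem~\ref{thm:roth}, a draw is accepted with probability at least $1/2$. Hence $\xi$ satisfies \eqref{eq:subg}.

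Apply Lemma~\ref{lem:remainder} to each model, with $\eta=1/(6l^2r^2)$ and $u=\log(16Kl^2r^2)\lesssim\lambda lr$. With conditional probability at least $1-1/(16l^2r^2)$,
\begin{equation}\label{eq:roundrem}
\Big|\sum_{i\in I}\xi_ib_i^k(f)\Big|\le\frac1{6l^2r^2}\sum_{i\in S_l}b_i^k(f)+C\lambda(lr)^3D(m_{l,r})\qquad\text{for all }k\text{ and }f\in\cF_k.
\end{equation}
Since $\sum_{l,r}(lr)^{-2}<3$, this holds in all rounds with probability at least $3/4$. We work on that event. The rounding at the end of a stage changes fewer than $m_0$ coordinates, each by at most $1$. It adds $O(\sigma(1))$ to both errors, which is absorbed by the terms with $r=1$.

Fix a model and a function $f$ in its class. Let
\[
A_l=\omega_l\sum_{i\in S_l}g_i(f-f^*)(x_i),\qquad B_l=\omega_l\sum_{i\in S_l}b_i(f).
\]
Sum \eqref{eq:roundlin} and \eqref{eq:roundrem} over the rounds of a stage, and use \eqref{eq:halve}. This gives
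\[
A_{l-1}\ge A_l-\Delta_l',\qquad B_{l-1}\ge(1-\eta_l)B_l-\Delta_l'',
\]
where $\sum_l\eta_l\le1/2$ and $\sum_l(\Delta_l'+\Delta_l'')\le\Delta$. Hence $A_0+B_0\ge A_T+B_T/2-\Delta$. By Lemma~\ref{lem:split}, $A_T\ge0$ and $A_T+B_T=R(f)-R(f^*)$, while $A_0+B_0$ is the left side of \eqref{eq:guarantee}. This proves \eqref{eq:guarantee}. For a minimizer of $R_S$ the left side is at most $0$, so the regret is at most $2\Delta$.
\end{proof}

We also need the usual chaining bound for a random sample.

\begin{lemma}\label{lem:random}
Let $S$ consist of $m$ uniform indices, drawn with or without replacement. Then
\[
\E\max_k\sup_{f\in\cF_k}\Big|\frac{R_S^k(f)-R_S^k(f_k^*)}m-\big(R^k(f)-R^k(f_k^*)\big)\Big|\lesssim\frac{\sqrt\lambda\,\Theta_m(1)}m.
\]
\end{lemma}

\begin{proof}
The expectation of a convex function of the sample sum is no larger without replacement than with replacement \cite{hoeffding}. So we may assume independent draws. By symmetrization, the left side is at most $2/m$ times the expected supremum, over $k$ and $f$, of
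\[
\Big|\sum_{i\in S}\epsilon_i\big(\phi_i^k(f(x_i^k))-\phi_i^k(f_k^*(x_i^k))\big)\Big|,
\]
where the $\epsilon_i$ are independent signs. Condition on $S$. Chain through representatives of the cells of Lemma~\ref{lem:cells}, taking $f_k^*$ as the representative at level $1$. At level $j$ there are at most $K|\cA_j|\le e^{C\lambda H_j}$ increments, with coordinates bounded by $12\sigma(j)$. They contribute $O(\sigma(j)\sqrt{m\lambda H_j})$. What remains after level $\bar\jmath$ contributes at most $6m\sigma(\bar\jmath)$. Sum these bounds and use \eqref{eq:basic}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bounds are Lemma~\ref{lem:lower}. Write $\Psi=\Psi_{n,K}$ and $L=\Log n\ge\lambda$. If $\Psi=0$, then $s_1=0$, the class has one element, and there is nothing to prove. Otherwise put
\[
\sigma(x)=\Psi\max\Big\{\frac n{x\sqrt K},\ \sqrt{\frac nx},\ 1\Big\}.
\]
For $j\le n$ we have $s_j\le\sigma(j)$ by \eqref{eq:psi}. For $j>n$ we have $s_j\le s_n\le\Psi$. So $\sigma$ is a majorant. It satisfies $x\sigma(x)\le\Psi\max\{n,x\}$, and
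\[
E(m)\le\Psi\max\{n,m\},\qquad D(m)\lesssim\Psi\max\{n,m\}\Log^3m.
\]

If $N\le n$, select everything. If $N>n^4$, first pass to a subset of $m=n^4$ indices. For this $m$,
\[
\frac{\Theta_m(1)}m\le\Psi\sum_{\text{dyadic }j\le m}\Big(\frac nj+1\Big)\sqrt{\frac jm}\,\Log\frac mj\lesssim\Psi.
\]
By Lemma~\ref{lem:random}, some such subset preserves every difference $R^k(f)-R^k(f^*_k)$ up to $O(\sqrt\lambda\,\Psi)$. Regret on the full data then exceeds regret on this subset by at most that amount. So we may assume $n<N\le n^4$.

Now $T\lesssim L$, and for each $l$ only $O(L)$ values of $r$ contribute to \eqref{eq:delta}. Therefore
\[
\Delta\lesssim\Psi\sum_{l=1}^T\Big(\lambda^3(1+2^{-l}L)+\lambda\,l^3L^3(1+2^{-l}L^4)\Big)\lesssim\Psi L^8.
\]
Theorem~\ref{thm:alg} gives the upper bound on $\Sel_{n,K}$.

For random sampling, apply Lemma~\ref{lem:random} to one model, with $m=n$ and the majorant $\sigma(x)=\Psi_{n,n}\max\{\sqrt{n/x},1\}$. The regret is at most the deviation in that lemma, and $\Theta_n(1)/n\lesssim\Psi_{n,n}L^2$.
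\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
Let $0<\alpha<1$, and take the majorant $\sigma(x)=Ax^{-\alpha}$ for a suitable $A$. Then $D(m)\le C_\alpha Am^{1-\alpha}$ and
\[
E(m)\le Am^{1-\alpha}K^{(\alpha-1/2)_+}.
\]
For $\alpha\le1/2$, the second bound follows by using the term $\sqrt{jm}$ in the definition of $E$. For $\alpha>1/2$ it follows from $\min\{a,b\}\le a^{2\alpha-1}b^{2-2\alpha}$. The series $\sum_rr^3\rho^{(r-1)(1-\alpha)}$ and $\sum_ll^32^{-l\alpha}$ converge, so \eqref{eq:delta} gives the stated upper bound for every $N$. For the lower bound, take $j=n$ or $j=\lfloor n/K\rfloor$ in \eqref{eq:psi}. The remaining claims follow by substituting $s_j\asymp j^{-\alpha}$ into Theorem~\ref{thm:main}.
\end{proof}

\section{Lower Bounds}\label{ap:lower}

\begin{lemma}\label{lem:matrix}
For every integer $\kappa\ge1$ there are an integer $p\in[c\kappa,\kappa]$ and a matrix $A\in\{\pm1\}^{\kappa\times p}$ such that, for each $z\in\R^p$, at least $\kappa/8$ rows $k$ satisfy $|(Az)_k|\ge\|z\|_2/2$.
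\end{lemma}

\begin{proof}
For bounded $\kappa$, take $p=1$. Otherwise let $p$ be a small constant fraction of $\kappa$, and choose the rows uniformly and independently. A random row $a$ has $\E\langle a,z\rangle^4\le3\|z\|_2^4$. By the Paley--Zygmund inequality, $|\langle a,z\rangle|\ge\|z\|_2/2$ with probability at least $3/16$. These events are unions of two halfspaces, so they form a class of VC dimension $O(p)$. The expected largest gap between their empirical and true probabilities is $O(\sqrt{p/\kappa})$ \cite{vershynin}. This is at most $1/16$ if the fraction is small enough.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Fix $j\le n$ and $0<\gamma<s_j$. Take $\gamma$-shattered inputs $x_1,\dots,x_j$ with levels $r_i$, and write $t_i=f(x_i)-r_i$. For each $a\in\R^j$, one of the $2^j$ shattering functions has $\langle a,t\rangle\ge\gamma\|a\|_1$. By separation and the convexity of $\cF$, every $t\in[-\gamma,\gamma]^j$ is attained by some $f\in\cF$. We call the inputs \emph{sites}, and put $\psi(t)=2(|t|-\gamma)_+$.

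\emph{Selected samples.} Let $\kappa=\min\{K,\lfloor n/j\rfloor\}$, and take $p$ and $A$ from Lemma~\ref{lem:matrix}. We construct $\kappa$ models and let any further models be copies. Put $q=\lceil4n/j\rceil\ge4p$ and $\delta=\sqrt p/(4q)$.

At each site place $p$ \emph{strong} and $q$ \emph{weak} examples. For model $k$, strong example number $e$ has slope $A_{ke}$, and each weak example has slope $-(A\mathbf 1)_k/q$. An example with slope $a$ has loss
\[
\tfrac14\big(at+\delta|t|+\psi(t)\big),
\]
which is convex and $1$-Lipschitz. The slopes at each site sum to zero. So every model has risk
\[
R^k(f)=\frac1{4j}\sum_{i=1}^j\big(\delta|t_i|+\psi(t_i)\big),
\]
with minimum $0$.

Consider any multiset of at most $n$ examples. At a given site, let $u\in\mathbb Z_{\ge0}^p$ count the selected strong examples, let $v$ count the weak ones, and let $\nu=\|u\|_1+v$. Four times the selected loss of model $k$ at this site is
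\begin{equation}\label{eq:site}
(Az)_k\,t+\nu\big(\delta|t|+\psi(t)\big),\qquad z=u-\frac vq\mathbf 1.
\end{equation}
Since $|(Az)_k|\le\nu$, this function has a minimizer in $[-\gamma,\gamma]$. If $|(Az)_k|\ge\delta\nu$, it has a minimizer with $|t|=\gamma$. Call the site \emph{bad for $k$} in that case.

At least $j/2$ sites have $\nu\le2n/j\le q/2$. At such a site $v/q\le1/2$, so $|z_e|\ge\max\{u_e/2,\,v/q\}$ for each $e$. Using $q\ge2p$, we get
\[
\|z\|_2\ge\max\Big\{\frac{\|u\|_1}{2\sqrt p},\ \frac{v\sqrt p}q\Big\}\ge\frac{\sqrt p}{q}\max\{\|u\|_1,v\}\ge\frac{\nu\sqrt p}{2q}=2\delta\nu.
\]
By Lemma~\ref{lem:matrix}, the site is bad for at least $\kappa/8$ models. Hence some model has at least $j/16$ bad sites.

For this model, choose a minimizer of \eqref{eq:site} in $[-\gamma,\gamma]$ at every site, with $|t|=\gamma$ at the bad ones. Some $f\in\cF$ attains these values, and it minimizes the selected loss. Its excess risk is at least $\delta\gamma/64$. Finally, $q\le5n/j$ and $p\ge c\min\{K,n/j\}$, so
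\[
\frac{\delta\gamma}{64}\ge c\,\gamma\min\Big\{\frac{j\sqrt K}n,\sqrt{\frac jn}\Big\}.
\]

\emph{Random samples.} Let $q=\lceil\sqrt{8n/j}\rceil\le4\sqrt{n/j}$. At each site place $q+1$ examples with loss $(t+\psi(t))/3$ and $q-1$ examples with loss $(-t+\psi(t))/3$. The risk is $\frac1{3j}\sum_i(t_i/q+\psi(t_i))$, which is minimized at $t_i=-\gamma$.

Fix a site. Score a draw $+1$ if it is an example of the first kind at that site, $-1$ if it is of the second kind, and $0$ if it falls elsewhere. The scores $\pm1$ have probabilities $(1\pm1/q)/(2j)$. The law of the $n$ scores has Kullback--Leibler divergence at most $n/(jq^2)\le1/8$ from the law in which both probabilities are $1/(2j)$. Under that symmetric law, the total score is nonpositive with probability at least $1/2$. By Pinsker's inequality, it is nonpositive with probability at least $1/4$ under the true law.

On this event $t_i=\gamma$ minimizes the sampled loss at the site, at a cost of $2\gamma/(3jq)$ in risk. Otherwise $t_i=-\gamma$ minimizes it. These choices are attained simultaneously in $\cF$. So the expected regret is at least $\gamma/(6q)\ge\gamma\sqrt{j/n}/24$.

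In both bounds, let $\gamma$ increase to $s_j$ and maximize over $j\le n$.
\end{proof}

\end{document}
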